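# EXACT VARIABLE SELECTION BEYOND THE FITTED MODEL WITH DERIVATIVE-INDUCED REGULARIZATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Derivative-induced regularization is known to retain the informative variables of a classification problem, but whether it discards the others was left open. We prove that, with suitable kernels and independent covariates, it selects exactly in high dimensions, even when it cannot fit the interactions through which the variables act. First, let the conditional probability be any fixed measurable function of finitely many continuous covariates, whose interactions can be ordered so that each brings in at most $k$ new variables. One convex program, with a generically class-weighted logistic loss and a randomized polynomial kernel of interaction order $k$ and sufficient degree, is selection consistent when $n\gg p^{k-1}\log p$. In particular, an additive classifier finds the variables of hierarchical interactions of any depth when $n\gg\log p$. Second, for uniform binary covariates and a multilinear kernel of high order, we determine the sharp selection threshold of the derivative-penalized support vector machine on sparse problems. For a pure $k$-way interaction it has order $p^{(k-1)/2}\log p$. For dense weak signals, the same machine is minimax optimal up to a factor $(\log p)^{1/2}$.

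*Key words and phrases:* Classification, interaction, leap complexity, reproducing kernel Hilbert space (RKHS), selection consistency, support vector machine (SVM).

## 1. Introduction

Let $(\mathbf x,y)$ be a random pair with $\mathbf x=(x^1,\dots,x^p)^T$ and $y\in\{-1,1\}$, and write $\eta(\mathbf x)=P(y=1|\mathbf x)$. Variable selection seeks to recover, from $n$ independent copies, the set $\mathcal A^*$ of variables on which $\eta$ depends. Variables that act only through interactions are the difficult ones, because the number of candidate interactions grows exponentially with their order.

Rosasco et al. (2013) avoid listing interactions by penalizing the empirical norms of the partial derivatives in an RKHS. He, Lv and Wang (2020) bring this penalty to classification. They show that the selected set asymptotically contains $\mathcal A^*$, and leave the reverse inclusion open. He, Wang and Lv (2021) obtain exact selection by thresholding the gradients of kernel ridge regression instead.

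For other procedures, the cost of the dimension is governed by the *leap* $k$, the number of new variables that an interaction may introduce at once (Abbe, Boix-Adserà and Misiakiewicz (2022, 2023)). Liu and Ruan (2020) solve a sequence of nonconvex problems, using order $\log p$ observations for hierarchical interactions and $p^{2(k-1)}\log p$ for a pure $k$-way interaction. On the hypercube, Zhu et al. (2025) detect $k$-way terms from kernel gradient norms with $p^{k-1/2+\delta}$ observations. They reach $p^{k-1+\delta}$ for leap $k$ with a modified statistic and repeated reweighting. These methods find deep interactions in stages, whereas the convex program of Bach (2009) contains each interaction as a separate term.

In this paper, we show that derivative-induced regularization can select exactly, and that it need not fit an interaction to find its variables.

First, a single convex program of interaction order $k$ selects precisely the variables reachable by leaps of size at most $k$, however high the order of their interactions. It needs $n\gg p^{k-1}\log p$, no smoothness of $\eta$, and no knowledge of the marginal distributions. Thus, for selection, the leap exponent requires neither stages nor nonconvexity.

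Second, for uniform binary covariates and a high-order kernel, the SVM of He, Lv and Wang (2020) has a sharp threshold with exponent $(k-1)/2$. This is half of the best exponent that we know in the literature on gradient-based kernel methods. A bounded number of such fits attains this exponent for every fixed target of leap $k\ge2$ with known marginals.

Third, no selector has a smaller exponent when the signals are dense and weak.

All three results assume independent covariates. For a fixed sparse target, exhaustive search needs only order $\log p$ observations (Comminges and Dalalyan (2012)), so the polynomial thresholds in that case describe the methods, not the problem.

Several ideas have precedents. Xu, Chen and Lafferty (2016) show that an additive fit can screen faithfully in convex regression, and Zhu et al. (2026) separate representation from prediction when the low-degree terms already contain every relevant direction. Page and Ray (2003) and Liu and Ruan (2020) expose interactions by reweighting the sample. Joshi, Misiakiewicz and Srebro (2024) study the role of the loss, and Meinshausen and Bühlmann (2010) randomize penalties. Our SVM scores resemble those of Relief (Kira and Rendell (1992)), and the square root of the dimension is classical for quadratic tests (Ingster and Suslina (2003)). We also use the primal–dual witness method (Wainwright (2009)).

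Section 2 defines the two formulations, and Section 3 states their properties. Section 4 gives worked examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Proposed Methodology

### 2.1. Variable selection for classification

Throughout, the covariates are independent and take values in $[-1,1]$. Then $\eta$ has the ANOVA decomposition $\eta=\sum_{S\subset[p]}\eta_S$, where $\eta_S$ depends only on $\mathbf x_S$ and has mean zero in each of its arguments. The informative set is $\mathcal A^*=\bigcup\{S:\eta_S\ne0\}$, and $s=|\mathcal A^*|$.

Call $B\subset[p]$ *$k$-closed* if no $S$ with $\eta_S\neq0$ satisfies $1\le|S\setminus B|\le k$. The set $\mathcal A^*$ is $k$-closed, and so is any intersection of $k$-closed sets. Hence there is a smallest one, $\mathcal C_k\subset\mathcal A^*$. It is obtained from the empty set by repeatedly absorbing any component that has at most $k$ new variables. The *leap* of $\eta$ is the least $k\ge1$ with $\mathcal C_k=\mathcal A^*$.

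For a loss $L$ and a kernel $K$, we study

$$\widehat f=\operatorname*{argmin}_f\ \frac1n\sum_{i=1}^nL(y_i,f(\mathbf x_i))+\lambda_0\|f\|_K^2+\lambda_1\sum_{l=1}^p\|\partial_lf\|_n,\tag{2.1}$$

where $\|\cdot\|_n$ is the root mean square over the sample. The selected set is $\widehat{\mathcal A}=\{l:\|\partial_l\widehat f\|_n>0\}$, with no thresholding. For the hinge loss, this is program (2.6) of He, Lv and Wang (2020) with unit weights.

### 2.2. Weighted logistic formulation

Fix an interaction order $k\ge1$ and a degree $r\ge3$. Let $\phi(t)=(t,t^2,\dots,t^r)^T$, and set

$$\widehat\phi_S(\mathbf x)=\bigotimes_{l\in S}\Big\{\phi(x^l)-\frac1n\sum_{i=1}^n\phi(x_i^l)\Big\},\qquad K(\mathbf x,\mathbf z)=\sum_{1\le|S|\le k}\widehat\phi_S(\mathbf x)^TQ_S^{-1}\widehat\phi_S(\mathbf z).$$

The $Q_S$ are independent random positive definite matrices with Lebesgue densities, such as Wishart matrices. They are drawn once, independently of the data. We add an unpenalized intercept, so that

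$$f=b+\sum_S\beta_S^T\widehat\phi_S,\qquad \|f\|_K^2=\sum_S\beta_S^TQ_S\beta_S.$$

The loss gives weight $\kappa>0$ to the positive class:

$$L(1,t)=\kappa\log(1+e^{-t}),\qquad L(-1,t)=\log(1+e^{t}).$$

For $k=1$, this is a sparse additive logistic classifier.

### 2.3. Kernel SVM

Now let $L(y,t)=(1-yt)_+$, with no separate intercept. Write $\chi_S(\mathbf x)=\prod_{l\in S}x^l$ and $\rho=p^{-1/2}$. For $d\le p$, set

$$K(\mathbf x,\mathbf z)=\sum_{|S|\le d}w_S\chi_S(\mathbf x)\chi_S(\mathbf z),\qquad w_S=\frac{\rho^{|S|}}Z,\qquad Z=\sum_{|S|\le d}\rho^{|S|}.$$

The RKHS consists of the multilinear polynomials of degree at most $d$. For $d=p$, the kernel is $\prod_l\{(1+\rho x^lz^l)/(1+\rho)\}$, and the RKHS contains every function on $\{-1,1\}^p$.

### 2.4. Computing algorithm

For binary covariates, the set selected by this SVM has an almost explicit form. Let $\mathbf S$ be a random set with $P(\mathbf S=S)=w_S$, and define

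$$a=P(1\in\mathbf S,\,2\notin\mathbf S),\qquad\theta=\frac{p\,P(1,2\in\mathbf S)}a,\qquad c=\frac{E|\mathbf S|}{E|\mathbf S|^2},\qquad\Delta=\frac{(n-1)\rho(1-c)}{aZ}.$$

With $\circ$ denoting the coordinatewise product, define

$$H_l(\mathbf z)=\sum_{S\ni l,\,|S|\le d}\frac{1-c|S|}{1-c}\rho^{|S|-1}\chi_S(\mathbf z),\qquad T_l=\frac1{n(n-1)}\sum_{i\ne j}y_iy_jH_l(\mathbf x_i\circ\mathbf x_j).$$

Finally, let

$$\Lambda(\tau)=c+\Delta\Big\{\tau-\frac{\theta}{(1+\theta)p}\sum_{l=1}^p\min(\tau,T_l)\Big\}.$$

This is an increasing bijection of $\mathbb R$, with slope between $\Delta/(1+\theta)$ and $\Delta$.

**Lemma 1.** *For every $\alpha\ge1$ there is $d_0(\alpha)$ with the following property. Let $\mathbf x$ be uniform on $\{-1,1\}^p$, let $2\le n\le p^\alpha$ and $d_0\le d\le p$, and let $p$ be large. With probability at least $1-n^{-6}$, simultaneously for all $\lambda_0\ge n^{-1/2}$ and all $\lambda_1=\Lambda(\tau)\ge0$,*

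$$\{l:T_l>\tau+n^{-2}\}\subset\widehat{\mathcal A}\subset\{l:T_l\ge\tau-n^{-2}\}.$$

The value $H_l(\mathbf z)$ depends only on $z^l$ and the sum of the coordinates. Once these values are tabulated, all scores cost $O(n^2p)$ operations.

For covariates uniform on $[-1,1]$, Algorithm 1 applies the SVM to binary codes. It uses the Walsh functions $W_0=1,W_1,W_2,\dots$, which form a $\pm1$-valued orthonormal basis for the uniform distribution.

> **Algorithm 1.** Start with $B=\emptyset$, and repeat the following $M$ times.
>
> 1. Draw independent indices $j_1,\dots,j_p$ with $P(j_l=j)=2^{-j-1}$ for $j\ge0$.
> 2. Form the labels $y_i\prod_{l\in B}W_{j_l}(x_i^l)$ and the $p'=p-|B|$ covariates $W_{j_l+1}(x_i^l)$, $l\notin B$.
> 3. Fit the SVM in dimension $p'$, with $d=p'$, $\lambda_0=1$ and $\lambda_1=\Lambda(3n^{-1}\log p')$. Add the selected variables to $B$.

## 3. Statistical Properties

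We begin with the weighted logistic formulation. Here $n\to\infty$, and $p\ge2$ may depend on $n$.

**Assumption 1.** *The covariates are independent, with densities on $[-1,1]$ bounded by a common constant. The finite set $\mathcal A^*$ and the law of $(\mathbf x_{\mathcal A^*},y)$ do not depend on $n$, and $0<P(y=1)<1$.*

**Theorem 1.** *Suppose Assumption 1 holds, and fix $k\ge1$ and $\lambda_0>0$. There exist an integer $r_0$ and a countable set $N\subset(0,\infty)$, depending only on $k$ and the law of $(\mathbf x_{\mathcal A^*},y)$, with the following property. For every fixed $r\ge r_0$ and $\kappa\notin N$, and almost every draw of $(Q_S)$, the estimator of Section 2.2 satisfies*

$$P(\widehat{\mathcal A}=\mathcal C_k)\to1\quad\text{whenever}\quad\lambda_1\to0\ \text{ and }\ \frac{n\lambda_1^2}{p^{k-1}\log p}\to\infty.$$

*With this tuning, it is therefore selection consistent if and only if the leap of $\eta$ is at most $k$.*

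A class weight drawn from a continuous distribution avoids $N$ almost surely. Suitable $\lambda_1$ exist as soon as $n\gg p^{k-1}\log p$. The components of $\eta$ may have order far above $k$, and a selected variable need not occur in any component of order at most $k$.

The mechanism is that a variable already in the fit changes the effective weights of the observations. Under these weights, its interactions with new variables appear as effects of lower order. This fails for the ordinary logistic loss, $\kappa=1$, and the random kernel prevents cancellations due to symmetry; see Section 4.

We now turn to the SVM. Here $p\to\infty$, and $\eta$ may change arbitrarily with $p$.

**Assumption 2.** *The vector $\mathbf x$ is uniform on $\{-1,1\}^p$. For a fixed $\alpha\ge1$, we have $\log^2p\le n\le p^\alpha$ and $d_0(\alpha)\le d\le p$. Also, $\lambda_0\ge n^{-1/2}$.*

Write $\mu=2\eta-1=\sum_S\mu_S\chi_S$, and define

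$$I_l=\sum_{S\ni l}\frac{(d-|S|)_+}{d-1}\,p^{-(|S|-1)/2}\mu_S^2.$$

Apart from the first factor, this is the noise-stable influence of $x^l$ at correlation $p^{-1/2}$ (O'Donnell (2014)).

**Theorem 2.** *Suppose Assumption 2 holds, and fix $\varepsilon\in(0,1]$. For the SVM of Section 2.3, each of the following holds with probability tending to one.*

*(i) For $\lambda_1=\Lambda\{(2+\varepsilon)n^{-1}\log p\}$ and a constant $C_1$ not depending on $\eta$,*

$$\{l:nI_l\ge C_1\log p\}\subset\widehat{\mathcal A}\subset\mathcal A^*.$$

*(ii) If $\log(s+1)=o(\log p)$ and $n\min_{l\in\mathcal A^*}I_l\ge(2+2\varepsilon)\log p$, the same $\lambda_1$ gives $\widehat{\mathcal A}=\mathcal A^*$.*

*(iii) If $\log(s+1)=o(\log p)$ and $n\min_{l\in\mathcal A^*}I_l\le(2-\varepsilon)\log p$, no $\lambda_1\ge0$ gives $\widehat{\mathcal A}=\mathcal A^*$.*

The tuning uses neither $s$ nor the orders of the interactions, and part (i) requires no sparsity. The useful values of $\lambda_1$ lie very close to $c$: within a negative power of $p$ for fixed $d$, and much closer for $d=p$. They must be computed from $\Lambda$, since a coarse grid would miss them.

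**Corollary 1.** *Suppose Assumption 1 holds with uniform marginals, and $\eta$ has leap at most $k$, where $k\ge2$. Fix $\alpha\ge1$ and $\varepsilon>0$. There are constants $M$ and $C_2$ such that, if $C_2p^{(k-1)/2}\log p\le n\le p^\alpha$ and $p$ is large, Algorithm 1 returns $\mathcal A^*$ with probability at least $1-\varepsilon$.*

Any known marginals, including those of the hypercube, can be made uniform by a randomized probability integral transform.

Lastly, let $\mathcal F(k,\delta)$ be the class of $\eta$ on $\{-1,1\}^p$ such that $\sum_{S\ni l,|S|\le k}\mu_S^2\ge\delta$ for every $l\in\mathcal A^*$. Under Assumption 2 with $d\ge2k$, Theorem 2(i) gives exact selection uniformly over this class once $n\ge2C_1p^{(k-1)/2}\delta^{-1}\log p$.

**Theorem 3.** *Let $\mathbf x$ be uniform on $\{-1,1\}^p$, and fix $k\ge2$. There is $c_k>0$ such that, if $\delta\le1/(8p)$ and $n\le c_kp^{(k-1)/2}\delta^{-1}(\log p)^{1/2}$, every selector $\widetilde{\mathcal A}$ satisfies*

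$$\sup_{\eta\in\mathcal F(k,\delta)}P(\widetilde{\mathcal A}\ne\mathcal A^*)\ge\frac12-o(1).$$

For polynomially small $\delta\le1/(8p)$, the SVM is thus within a factor of order $(\log p)^{1/2}$ of the best selector. The distributions used in this lower bound have order $p$ informative variables.

## 4. Worked Examples

In this section, $x_l$ denotes the $l$th coordinate. Write $\sigma(t)=1/(1+e^{-t})$.

*Example 1.* Let $\mathbf x$ be uniform on $[-1,1]^p$, and let

$$\eta=\frac12+\frac{x_1+x_1x_2+\dots+x_1x_2\cdots x_s}{2s}.$$

Only $x_1$ has a main effect, but the leap is one, so the additive classifier selects all $s$ variables. To see the first step, consider $f=b+\beta x_1$. By (A.5) below, the derivative of the risk in the direction $x_2$ is $(\kappa-1)E\{x_1\sigma(f)\}/(6s)$. It is nonzero when $\beta\ne0$ and $\kappa\ne1$. For $\kappa=1$, the same identity shows that the population minimizer involves only $x_1$.

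*Example 2.* With the same design, let $\eta=1/2+\{x_1+x_2+(x_1-x_2)x_3\}/8$ and $k=1$. If $Q_{\{1\}}=Q_{\{2\}}$, the population fit on $(x_1,x_2)$ is symmetric. The gradient (A.5) for $x_3$ then vanishes for every $\kappa$. Drawing the $Q_S$ at random removes all such coincidences.

*Example 3.* Let $\mathbf x$ be uniform on $\{-1,1\}^p$ and $\mu=\gamma\chi_S$, with $|S|=k\ge2$ and $\gamma$ fixed. For $d=p$, the sharp threshold is

$$n=2\gamma^{-2}p^{(k-1)/2}\log p.$$

In particular, a pure pairwise interaction is found when $p$ is nearly $n^2$.

At this sample size, no kernel lets (2.1) fit the interaction. Indeed, the representer theorem places $\widehat f$ in a space of dimension at most $n(p+1)$ determined by the covariates. By Bessel's inequality, the expected squared cosine between $\widehat f$ and $\chi_S$, averaged over $S$, is at most $n(p+1)/\binom pk\to0$. This is the usual dimension argument (Kamath, Montasser and Srebro (2020)).

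## 5. Conclusion

With independent covariates and suitable kernels, derivative-induced regularization selects exactly, well beyond the interactions that it can fit. Some limits remain. Theorem 1 concerns a fixed law and gives no rate in the depth of the hierarchy. Theorem 2 saves observations, but not running time relative to enumeration. We do not settle selection consistency for the Gaussian kernel with adaptive weights used by He, Lv and Wang (2020), or for dependent covariates.

## A. Appendix

### A.1. Computational details

We take $d_0\ge2J$, where $J=\lceil2\alpha\rceil+1$. For large $p$, uniformly in $d\ge d_0$,

$$\frac1{2p}\le a\le1,\qquad0\le\theta\le2p^2,\qquad\frac1p\le c=\frac1d+o(1),\qquad Z\ge\Big(\frac{\sqrt p}{d_0}\Big)^{d_0}.\tag{A.1}$$

The last bound comes from the sets of size $d_0$. The first two follow from $a=E\{|\mathbf S|(p-|\mathbf S|)\}/\{p(p-1)\}$ and $P(|\mathbf S|\in\{0,p\})\le2/Z$. For the third, note that $1/d\le c\le1/E|\mathbf S|$. For $j<d$, the ratio $P(|\mathbf S|=j)/P(|\mathbf S|=j+1)$ equals $(j+1)/\{(p-j)\rho\}$. Hence $E|\mathbf S|\ge\min(d,D)-o(1)$ for every fixed $D$.

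For $\mathbf z\in\{-1,1\}^p$, let $u(\mathbf z)=\rho\sum_lz^l$. If $|U|\le2$ and $|t_j|\le2(j+1)$ for all $j$, then

$$\Big|\sum_{S\supset U}t_{|S|}\rho^{|S|-|U|}\chi_S(\mathbf z)\Big|\le Ce^{2|u(\mathbf z)|}.\tag{A.2}$$

To see this, note that the sum of $\rho^j\chi_T(\mathbf z)$ over the $j$-subsets $T$ of $[p]\setminus U$ is the coefficient of $\zeta^j$ in $\prod_{l\notin U}(1+\zeta\rho z^l)$. On $|\zeta|=2$, we have $|1+\zeta\rho z^l|^2\le\exp(2\rho z^l\operatorname{Re}\zeta+4\rho^2)$. Cauchy's estimate bounds the coefficient by $C2^{-j}e^{2|u(\mathbf z)|}$, and summing gives (A.2).

Let $\mathcal G$ be the event that $|u(\mathbf x_i\circ\mathbf x_j)|\le4(\log n)^{1/2}$ for all $i\ne j$. By Hoeffding's inequality, each pair fails with probability at most $2n^{-8}$, so $P(\mathcal G)\ge1-n^{-6}$.

**Proof of Lemma 1.** We work on $\mathcal G$. Write $O^*(t)$ for a quantity bounded in absolute value by $p^Ct$, where $C$ depends only on $\alpha$, and not on $d$. Finitely many such bounds occur. By (A.1), we may choose $d_0$ so large that every $O^*(Z^{-1})$ below is smaller than any prescribed negative power of $p$. Note that $T_l=O^*(1)$, $\Delta=O^*(Z^{-1})$ and $Z^{-1}=O^*(\Delta)$.

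Put $\psi_{i0}=y_iK_{\mathbf x_i}$ and $\psi_{il}=y_ix_i^l\,\partial_lK_{\mathbf x_i}$. These represent the functionals $y_if(\mathbf x_i)$ and $y_ix_i^l\partial_lf(\mathbf x_i)$, and

$$\langle\psi_{il},\psi_{jl'}\rangle_K=y_iy_j\sum_{S\ni l,l'}w_S\chi_S(\mathbf x_i\circ\mathbf x_j),$$

where an index $0$ places no restriction on $S$. For $i\ne j$, this is $O^*(Z^{-1})$ by (A.2).

*Step 1: the hinge loss is linear at the solution.* Let $f^\circ$ minimize (2.1) with the loss $1-yt$. Differentiating along the ray through $f^\circ$ gives

$$2\lambda_0\|f^\circ\|_K\le\frac1n\Big\|\sum_i\psi_{i0}\Big\|_K\le\Big(\frac2n\Big)^{1/2}.$$

Since $K(\mathbf x_i,\mathbf x_i)=1$, we get $|f^\circ(\mathbf x_i)|<1$. The hinge objective dominates the linear one and agrees with it at $f^\circ$. Hence $\widehat f=f^\circ$.

*Step 2: optimality conditions.* There are vectors $v_l=(v_{il})_{i\le n}$ such that

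$$2n\lambda_0\widehat f=\sum_i\psi_{i0}-\sum_{i}\sum_{l\ge1}v_{il}\psi_{il},$$

and $v_l$ maximizes $v^Tg_l$ over $\|v\|_n\le\lambda_1$, where $g_{il}=2n\lambda_0\langle\widehat f,\psi_{il}\rangle_K/a$. Consequently,

$$l\in\widehat{\mathcal A}\iff g_l\ne0\iff\|v_l+g_l\|_n>\lambda_1,\qquad\|v_l\|_n=\min(\lambda_1,\|v_l+g_l\|_n).\tag{A.3}$$

Write $v_{il}=c+\xi_{il}$, and let a dot denote an average over an index. The definition of $c$ is equivalent to $P(1\in\mathbf S)=ca(1+\theta)$. Separating the terms with $j=i$ therefore gives

$$g_{il}=q_{il}-\xi_{il}-\theta\xi_{i\cdot}+O^*(Z^{-1}\|\xi\|_\infty),\qquad q_{il}=\frac{\Delta}{n-1}\sum_{j\ne i}y_iy_jH_l(\mathbf x_i\circ\mathbf x_j).\tag{A.4}$$

Here $q_{il}=O^*(Z^{-1})$ and $q_{\cdot l}=\Delta T_l$.

Let $\delta=\lambda_1-c$ and $\delta_-=\min(\delta,0)$, and put $\xi'_{il}=\xi_{il}-\delta_-$. The constant vector with entries $c+\delta_-$ is feasible, so $\sum_{i,l}g_{il}\xi'_{il}\ge0$. Insert (A.4), and use $\sum_{i,l}\xi'_{i\cdot}\xi'_{il}\ge0$. In the Frobenius norm, this gives

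$$\|\xi'\|_F^2\le\|\xi'\|_F\,O^*(Z^{-1}+|\delta_-|+Z^{-1}\|\xi'\|_F).$$

Hence $\|\xi\|_\infty=O^*(Z^{-1}+|\delta_-|)$.

*Step 3: the ends of the path.* Let $C'$ be a large constant depending only on $\alpha$. If $\delta>p^{C'}/Z$, then $\|v_l\|_n<\lambda_1$ for all $l$, so nothing is selected. If $\delta<-p^{C'}/Z$, then $\xi_{\cdot l}\le\|v_l\|_n-c\le\delta$ for all $l$. Since $|\delta|\le1$, (A.4) gives $g_{\cdot l}\ge|\delta|-O^*(Z^{-1})>0$, so everything is selected.

The map $\Lambda$ sends $[\min_lT_l-1,\max_lT_l+1]$ into $c+O^*(Z^{-1})$. Thus $\tau$ lies above this interval in the first case and below it in the second, and the lemma holds in both.

*Step 4: the middle of the path.* If $|\delta|\le p^{C'}/Z$, then $\|\xi\|_\infty=O^*(Z^{-1})$. For a vector $h$ with entries $O^*(Z^{-1})$, the bound $c\ge1/p$ gives $\|c\mathbf 1+h\|_n=c+h_\cdot+O^*(Z^{-2})$. Put $\tau'=(\delta+\theta\xi_{\cdot\cdot})/\Delta$. By (A.4),

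$$\|v_l+g_l\|_n-\lambda_1=\Delta(T_l-\tau')+O^*(Z^{-2}).$$

The last identity in (A.3) then becomes

$$\xi_{\cdot l}+\theta\xi_{\cdot\cdot}=\Delta\min(\tau',T_l)+O^*(Z^{-2}).$$

Average over $l$, and substitute into $\lambda_1=c+\Delta\tau'-\theta\xi_{\cdot\cdot}$. This yields $\lambda_1=\Lambda(\tau')+O^*(Z^{-2})$. The lower bound on the slope of $\Lambda$ gives $\tau'=\tau+O^*(Z^{-1})$. Therefore $\|v_l+g_l\|_n-\lambda_1=\Delta\{T_l-\tau+O^*(Z^{-1})\}$, and (A.3) completes the proof. $\square$

### A.2. Technical proofs

**Proof of Theorem 1.** Define $\phi_S$ like $\widehat\phi_S$, with expectations in place of sample means. Let $L'$ be the derivative of $L$ in its second argument, and let $\omega(t)=(\kappa-1)\sigma(t)-\kappa$, which is negative. Then $E\{L'(y,t)|\mathbf x\}=\sigma(t)+\eta(\mathbf x)\omega(t)$. If $f$ depends only on $\mathbf x_B$ and $S\not\subset B$, then $E(\phi_S|\mathbf x_B)=0$, and so

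$$E\{L'(y,f)\phi_S\}=E\{\omega(f)\,E(\eta\phi_S|\mathbf x_B)\}.\tag{A.5}$$

Put $b_0=\log\{\kappa P(y=1)/P(y=-1)\}$. Let $N$ consist of $1$ and all $\kappa$ for which $\sigma^{(j)}(b_0)=0$ for some $j\ge1$. Each $\sigma^{(j)}$ is a nonzero analytic function, so $N$ is countable. For $\kappa\notin N$, we have $\omega^{(j)}(b_0)\ne0$ for all $j\ge0$.

*Step 1: the population minimizer stays inside $\mathcal C_k$.* Let $\beta$ range over arrays indexed by the sets $S\subset\mathcal A^*$ with $1\le|S|\le k$, and put $g_\beta=\sum_S\beta_S^T\phi_S$. Let $b(\beta)$ be the unique root of $EL'(y,b+g_\beta)=0$, so that $b(0)=b_0$.

The features are bounded, and $\sigma$ is analytic in a strip around the real line. By the implicit function theorem, $b(\beta)$ is real analytic. So is the convex profile risk $R(\beta)=EL(y,b(\beta)+g_\beta)$, whose gradient in block $S$ is $E\{L'(y,b(\beta)+g_\beta)\phi_S\}$. Let $\beta^*$ be the unique minimizer of

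$$R(\beta)+\lambda_0\sum_S\beta_S^TQ_S\beta_S.\tag{A.6}$$

If $T$ is disjoint from $B$, only the components $\eta_S$ with $S\setminus B=T$ contribute to $E(\eta\phi_T|\mathbf x_B)$. For $B=\mathcal C_k$ and $1\le|T|\le k$, all of them vanish. Together with $E(\phi_T|\mathbf x_B)=0$, this gives

$$E(\phi_T|y,\mathbf x_{\mathcal C_k})=0\qquad\text{for }T\subset[p]\setminus\mathcal C_k,\ 1\le|T|\le k.\tag{A.7}$$

Hence the minimizer of (A.6) over arrays supported on subsets of $\mathcal C_k$ is stationary, and equals $\beta^*$.

*Step 2: outside a set that is not closed, the gradient is almost never zero.* Let $B\subset\mathcal A^*$ fail to be $k$-closed. There is $T\subset\mathcal A^*\setminus B$, with $1\le|T|\le k$, such that $\sum_{S\setminus B=T}\eta_S\ne0$. This sum is centered in each variable of $T$, and polynomials are dense in $L^2$. So, for large $r$, some entry $\psi$ of $\phi_T$ has $h=E(\eta\psi|\mathbf x_B)\ne0$. Choose $r_0\ge3$ to work for all of the finitely many such $B$.

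Let $\mathcal B$ be any family of index sets with union $B$, and let $V$ be the space of arrays supported on $\mathcal B$. We claim that $\Phi=(\phi_S)_{S\in\mathcal B}$ determines $\mathbf x_B$ almost surely.

A nonzero tensor product determines the line spanned by each factor. Thus, for $l\in B$, $\Phi$ determines the line through the point $(t,t^2,t^3)$ at $t=x^l$ and the mean of this point. The mean is off the curve $(t,t^2,t^3)$, since $x^l$ has positive variance. It lies on at most one secant, because any four distinct points of the curve are affinely independent. The line therefore determines $x^l$, except at two values at most, which proves the claim.

Since $\Phi$ is bounded, polynomials in $\Phi$ are dense in the square-integrable functions of $\mathbf x_B$. These polynomials are spanned by the powers $g_\beta^j$ with $\beta\in V$. Hence there is a least $j\ge0$ for which $E(g_\beta^jh)$ does not vanish identically on $V$.

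By (A.5), one entry of $\nabla_TR$ on $V$ is $G(\beta)=E\{\omega(b(\beta)+g_\beta)h\}$. Expanding $\omega$ about $b(t\beta)$ gives, as $t\to0$,

$$G(t\beta)=\frac{t^j}{j!}\,\omega^{(j)}(b_0)E(g_\beta^jh)+O(t^{j+1}).$$

So the analytic function $G$ is not identically zero, and its zero set is Lebesgue null in $V$. If $\mathcal B$ is empty, the conclusion is $G(0)\ne0$.

*Step 3: the random kernel avoids these null sets.* Suppose the nonzero blocks of $\beta^*$ are exactly those in $\mathcal B$. Then $\beta^*_T=0$, and stationarity forces $G(\beta^*)=0$. This excludes $\mathcal B=\emptyset$.

Otherwise, $\beta^*$ equals the minimizer $\beta^{\mathcal B}(Q)$ of (A.6) over $V$. By the implicit function theorem, $Q\mapsto\beta^{\mathcal B}(Q)$ is smooth, with differential

$$\dot Q\mapsto-2\lambda_0\mathcal H^{-1}(\dot Q_S\beta_S^{\mathcal B})_{S\in\mathcal B},$$

where $\mathcal H$ is the positive definite Hessian of (A.6) on $V$. A symmetric matrix can send a nonzero vector to any vector. The map is thus a submersion on the open set where all blocks are nonzero.

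A submersion is locally a coordinate projection, so it pulls null sets back to null sets. The supposed event therefore has probability zero. There are finitely many families $\mathcal B$, so the union of the nonzero blocks of $\beta^*$ is almost surely $k$-closed. By Step 1, it equals $\mathcal C_k$. Fix such a $Q$.

*Step 4: the empirical derivatives control the coefficients.* We show that, for a constant $c_0>0$ and with probability tending to one,

$$\|\partial_lf\|_n^2\ge c_0\sum_{S\ni l}\|\beta_S\|^2\qquad\text{for all }l\le p\text{ and all }f=b+\sum_S\beta_S^T\widehat\phi_S.\tag{A.8}$$

Let $\epsilon$ be the largest Euclidean error among the $p$ sample means of $\phi(x^l)$. Hoeffding's inequality gives $\epsilon=O_P\{(n^{-1}\log p)^{1/2}\}$. Let $\beta_S^0$ be the coefficients of $f$ in terms of the $\phi_S$. Then $\|\beta_S^0-\beta_S\|\le\sum_{S'\supsetneq S}\epsilon^{|S'\setminus S|}\|\beta_{S'}\|$. By the Cauchy–Schwarz inequality,

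$$\sum_{S\ni l}\|\beta_S^0-\beta_S\|^2\le2^k\Big\{\sum_{j=1}^{k-1}(p\epsilon^2)^j\Big\}\sum_{S\ni l}\|\beta_S\|^2.$$

The sum in braces is empty for $k=1$, and is $o_P(1)$ otherwise, because $n\gg p^{k-1}\log p$.

The vector $(\partial_l\phi_S)_{S\ni l}$ has dimension and squared length $O(p^{k-1})$. By independence, its second moment matrix is block diagonal. Each block is a tensor product of $E\{\phi'(x^l)\phi'(x^l)^T\}$ and covariance matrices of $\phi(x^{l'})$. The eigenvalues of these factors are bounded below uniformly: the densities are bounded, and polynomials of degree at most $r$ with coefficient norm at least one are small only on sets of uniformly small Lebesgue measure. Lemma 3(i) and a union bound over $l$ now give (A.8).

*Step 5: the restricted fit is the solution.* With probability tending to one, both classes occur, and (2.1) has a unique minimizer. Let $\widetilde f$ minimize (2.1) subject to $\beta_S=0$ for $S\not\subset\mathcal C_k$. It depends on the data only through $\mathcal D=(y_i,\mathbf x_{i,\mathcal C_k})_{i\le n}$.

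The restricted objective is convex and has fixed dimension. Since $\lambda_1\to0$, it converges pointwise in probability to a function uniquely minimized at $(b(\beta^*),\beta^*)$. Its minimizer therefore converges in probability to that point (Newey and McFadden (1994), Theorem 2.7). By Step 3 and (A.8), the norms $\|\partial_l\widetilde f\|_n$, $l\in\mathcal C_k$, are bounded away from zero with probability tending to one.

Let $F$ be the objective (2.1) without the derivative penalties for $l\notin\mathcal C_k$. It is convex, and differentiable at $\widetilde f$. Its gradient there vanishes in the intercept and in the blocks $S\subset\mathcal C_k$. For the other blocks,

$$\nabla_SF=\frac1n\sum_i\Big\{L'(y_i,\widetilde f(\mathbf x_i))\widehat\phi_S(\mathbf x_i)+\lambda_1\sum_{l\in S\cap\mathcal C_k}\frac{\partial_l\widetilde f(\mathbf x_i)}{\|\partial_l\widetilde f\|_n}\partial_l\widehat\phi_S(\mathbf x_i)\Big\}.$$

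Each entry has the form $n^{-1}\sum_ia_i\widehat\psi(\mathbf x_i)$, where $\widehat\psi$ is an entry of $\widehat\phi_{S\setminus\mathcal C_k}$. The $a_i$ are functions of $\mathcal D$, and are bounded by a constant with probability tending to one.

Replacing $\widehat\psi$ by the corresponding entry of $\phi_{S\setminus\mathcal C_k}$ costs $O(\epsilon)$. Given $\mathcal D$, the summands are then independent, and they are centered by (A.7). Hoeffding's inequality and a union bound over $O(p^k)$ entries show that the largest entry is $O_P\{(n^{-1}\log p)^{1/2}\}$.

By convexity, the Cauchy–Schwarz inequality and (A.8), uniformly in $f$,

$$F(f)-F(\widetilde f)\ge-\sum_{l\notin\mathcal C_k}\sum_{S\ni l}\|\nabla_SF\|\,\|\beta_S\|\ge-O_P\Big\{\Big(\frac{p^{k-1}\log p}n\Big)^{1/2}\Big\}\sum_{l\notin\mathcal C_k}\|\partial_lf\|_n.$$

The omitted penalties dominate this loss with probability tending to one. Hence $\widehat f=\widetilde f$ and $\widehat{\mathcal A}=\mathcal C_k$. $\square$

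For Theorem 2, put $\widehat\mu_l=n^{-1}\sum_iy_ix_i^l$ and $t_0=\log(s+1)+(\log p)^{1/2}$.

**Lemma 2.** *Suppose Assumption 2 holds, and fix $\varepsilon'>0$. There is $C$, not depending on $\eta$, such that with probability tending to one,*

$$|T_l-\widehat\mu_l^2|\le\frac{C(\log p)^{1/2}}n\ \text{ for all }l\notin\mathcal A^*,\qquad|T_l-I_l|\le\varepsilon'I_l+\frac{Ct_0}n\ \text{ for all }l\in\mathcal A^*.$$

**Proof of Lemma 2.** The term $S=\{l\}$ contributes $(n\widehat\mu_l^2-1)/(n-1)=\widehat\mu_l^2+O(1/n)$ to $T_l$. By Hoeffding's inequality, $|\widehat\mu_l-\mu_{\{l\}}|\le(2t_0/n)^{1/2}$ for all $l\in\mathcal A^*$, except with probability $2se^{-t_0}\to0$. Hence $|\widehat\mu_l^2-\mu_{\{l\}}^2|\le\varepsilon'\mu_{\{l\}}^2/2+Ct_0/n$.

Write the remainder as $H(\mathbf z)=H_l(\mathbf z)-z^l=\sum_Sh_S\chi_S(\mathbf z)$. Then $\max_S|h_S|\le C\rho$, and $|H|\le Ce^{2|u|}$ by (A.2). For $S\ni l$ with $2\le|S|\le J$, (A.1) shows that $h_S$ is $1+o(1)$ times the weight of $\mu_S^2$ in $I_l$. For $|S|>J$, both are $O(\rho^J)=o(1/n)$. Since $\sum_S\mu_S^2\le1$, both $\sum_Sh_S\mu_S^2$ and $\sum_S|h_S|\mu_S^2$ equal

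$$\{1+o(1)\}(I_l-\mu_{\{l\}}^2)+o(1/n).\tag{A.9}$$

On $\mathcal G$, we may replace $H$ by $\widetilde H=H\,1\{|u|\le4(\log n)^{1/2}\}$. The Cauchy–Schwarz inequality gives $\|H-\widetilde H\|_1\le Cn^{-4}$. Apply the Hoeffding decomposition to the kernel $yy'\widetilde H(\mathbf x\circ\mathbf x')$. Its mean is (A.9), up to $O(n^{-4})$.

Its first projection is $y(\widetilde H*\mu)(\mathbf x)$, where $*$ is convolution on the cube. For $l\notin\mathcal A^*$, we have $H*\mu=0$, so the projection is $O(n^{-4})$ uniformly. For $l\in\mathcal A^*$, it is bounded by $\|\widetilde H\|_1\le C$, and its second moment is at most $C\rho(I_l+1/n)+Cn^{-8}$. Bernstein's inequality bounds the linear term by $\rho I_l+Ct_0/n$ for all $l\in\mathcal A^*$, except with probability $2se^{-t_0}$.

The canonical part has supremum norm $n^{o(1)}$, and all of its sections have $L^2$-norm at most $4\|\widetilde H\|_2\le C$. Its operator norm is at most $C(\rho+n^{-4})$. Indeed, the map $g\mapsto E\{yg(\mathbf x,y)|\mathbf x\}$ is an $L^2$-contraction, the eigenvalues of convolution with $\widetilde H$ are its Fourier coefficients, and centering does not increase the norm.

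Apply Lemma 3(ii) with $t=2\log p\le2\sqrt n$. After a union bound over $l$, the canonical terms are $O\{(\log p)^{1/2}/n\}$ with probability $1-O(1/p)$. Adding the three parts proves the lemma. $\square$

**Proof of Theorem 2.** For $l\notin\mathcal A^*$, the variables $n\widehat\mu_l$ are independent sums of $n$ independent symmetric signs. Hoeffding's inequality and Lemma 2 give

$$\max_{l\notin\mathcal A^*}nT_l\le(2+\varepsilon/2)\log p$$

with probability tending to one. On $\mathcal G$, the stated $\lambda_1$ is $c+O^*(Z^{-1})>0$, so Lemma 1 gives $\widehat{\mathcal A}\subset\mathcal A^*$. Lemma 2 also gives $nT_l\ge(1-\varepsilon')nI_l-Ct_0$ on $\mathcal A^*$. Since $t_0=O(\log p)$, part (i) follows from Lemma 1. In part (ii), $t_0=o(\log p)$, and it suffices to take $\varepsilon'$ small.

For part (iii), note that $\log p=o(n)$. Lemma 3(iii) gives $P\{n\widehat\mu_l^2\ge(2-\varepsilon/4)\log p\}=p^{-1+\varepsilon/8+o(1)}$ for $l\notin\mathcal A^*$. There are at least $p/2$ such independent variables. Thus, with probability tending to one, some $l'\notin\mathcal A^*$ has $nT_{l'}\ge(2-\varepsilon/3)\log p$.

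By Lemma 2, some $l\in\mathcal A^*$ has $nT_l\le(2-\varepsilon/2)\log p$. Hence $T_{l'}>T_l+2n^{-2}$. By Lemma 1, every $\lambda_1$ that selects $l$ also selects $l'$. $\square$

**Proof of Corollary 1.** Fix a round, its indices, and a set $B\subset\mathcal A^*$. The transformed observations are independent and identically distributed, with uniform binary covariates. Their informative variables lie in $\mathcal A^*\setminus B$. Theorem 2(i) holds for every sequence of distributions, and hence uniformly. Applied with $\alpha+1$ in place of $\alpha$, it therefore holds for all $2^sM$ such fits with probability tending to one. On this event, $B$ never leaves $\mathcal A^*$.

Each proper subset $B$ of $\mathcal A^*$ has a nonzero component $\eta_S$ with $1\le|S\setminus B|\le k$. Fix one nonzero Walsh coefficient of this component. Given the past, the new indices on $B\cup S$ match that coefficient with probability at least a constant $\pi_0>0$. When they match, the transformed problem has $I_l\ge c_1p^{-(k-1)/2}$ for $l\in S\setminus B$, with a constant $c_1>0$. For large $C_2$, these variables are added to $B$.

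The failure probability is thus at most $P\{\mathrm{Bin}(M,\pi_0)<s\}+o(1)$, which is below $\varepsilon$ for large $M$ and $p$. $\square$

**Proof of Theorem 3.** We use a second moment argument, as in Ingster and Suslina (2003) and Comminges and Dalalyan (2012). Take an odd $q\in[p/3,p/2]$, and let $\mu^0=\frac12\operatorname{sign}(x^1+\dots+x^q)$. Hölder's inequality gives $E|x^1+\dots+x^q|\ge(q/3)^{1/2}$. So each of the first $q$ variables has squared first-order coefficient at least $1/(12q)\ge\delta$, and $\mu^0$ defines a member of $\mathcal F(k,\delta)$.

Let $D=\binom q{k-1}$. For signs $\nu$ indexed by the $(k-1)$-subsets $T$ of $[q]$, put $g_\nu=(\delta/D)^{1/2}\sum_T\nu_T\chi_T$. For uniformly random $\nu$,

$$P(\|g_\nu\|_\infty>1/2)\le2^{q+1}e^{-1/(8\delta)}\le1/2.$$

For each remaining $\nu$ and each $l>q$, the function $\mu^0+x^lg_\nu$ defines a member of $\mathcal F(k,\delta)$ with informative set $[q]\cup\{l\}$. Let $P_1$ be the uniform mixture of the corresponding sample laws, and let $P_0$ be the sample law under $\mu^0$.

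The likelihood ratio of one observation is $1+yx^lg_\nu/(1+y\mu^0)$. Because $1-(\mu^0)^2=3/4$, the product of the ratios for $(l,\nu)$ and $(l',\nu')$ has null expectation $1+1\{l=l'\}\,4\delta\nu^T\nu'/(3D)$. Removing the restriction on $\nu$ and $\nu'$ costs a factor of at most four. Hence

$$\chi^2(P_1,P_0)\le\frac4{p-q}\,E\exp\Big(\frac{4n\delta\,\nu^T\nu'}{3D}\Big)\le\frac8p\exp\Big(\frac{8n^2\delta^2}{9D}\Big).$$

For small $c_k$, we have $n^2\delta^2\le D\log p$, and the right side tends to zero. It follows that $P_0(\widetilde{\mathcal A}\ne[q])+P_1(\widetilde{\mathcal A}=[q])\ge1-o(1)$, which proves the theorem. $\square$

### A.3. Concentration inequalities

Besides the inequalities of Hoeffding and Bernstein, we use three published results.

**Lemma 3.** *(i) (Tropp (2012), Theorem 1.1.) Let $\Psi_1,\dots,\Psi_n$ be independent copies of $\Psi\in\mathbb R^D$, with $\|\Psi\|^2\le M$ and $E\Psi\Psi^T\succeq\gamma I$. Then $n^{-1}\sum_i\Psi_i\Psi_i^T\succeq\gamma I/2$, except with probability at most $De^{-n\gamma/(8M)}$.*

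*(ii) (Giné, Latała and Zinn (2000), Section 3.) Let $Z_1,\dots,Z_n$ be independent and identically distributed. Let $h$ be bounded and symmetric, with $Eh(z,Z_1)=0$ for every $z$. For a universal $C$ and all $t\ge1$, with probability at least $1-Ce^{-t}$,*

$$\Big|\sum_{i\ne j}h(Z_i,Z_j)\Big|\le C\Big\{n\|h\|_2t^{1/2}+n\|h\|_{L^2\to L^2}\,t+n^{1/2}\sup_z\|h(z,\cdot)\|_2\,t^{3/2}+\|h\|_\infty t^2\Big\}.$$

*(iii) (Dembo and Zeitouni (1998), Theorem 3.7.1.) Let $X_n$ be a sum of $n$ independent symmetric signs. If $t\to\infty$ and $t=o(n)$, then $P(X_n^2\ge nt)=\exp[-\{1+o(1)\}t/2]$.*

## References

Abbe, E., Boix-Adserà, E. and Misiakiewicz, T. (2022). The merged-staircase property: A necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. In *Conference on Learning Theory*.

Abbe, E., Boix-Adserà, E. and Misiakiewicz, T. (2023). SGD learning on neural networks: Leap complexity and saddle-to-saddle dynamics. In *Conference on Learning Theory*.

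Bach, F. (2009). High-dimensional non-linear variable selection through hierarchical kernel learning. *Technical Report HAL 00413473*, INRIA.

Comminges, L. and Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *The Annals of Statistics* **40**, 2667–2696.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*. 2nd Edition. Springer.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 13–38. Birkhäuser.

He, X., Lv, S. and Wang, J. (2020). Variable selection for classification with derivative-induced regularization. *Statistica Sinica* **30**, 2075–2103.

He, X., Wang, J. and Lv, S. (2021). Efficient kernel-based variable selection with sparsistency. *Statistica Sinica* **31**. arXiv:1802.09246.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

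Joshi, N., Misiakiewicz, T. and Srebro, N. (2024). On the complexity of learning sparse functions with statistical and gradient queries. In *Advances in Neural Information Processing Systems*.

Kamath, P., Montasser, O. and Srebro, N. (2020). Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *Conference on Learning Theory*.

Kira, K. and Rendell, L. A. (1992). A practical approach to feature selection. In *International Workshop on Machine Learning*, 249–256.

Liu, K. and Ruan, F. (2020). A self-penalizing objective function for scalable interaction detection. arXiv:2011.12215.

Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *Journal of the Royal Statistical Society Series B* **72**, 417–473.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics* **4**, 2111–2245.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

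Page, D. and Ray, S. (2003). Skewing: An efficient alternative to lookahead for decision tree induction. In *International Joint Conference on Artificial Intelligence*.

Rosasco, L., Villa, S., Mosci, S., Santoro, M. and Verri, A. (2013). Nonparametric sparsity and regularization. *Journal of Machine Learning Research* **14**, 1665–1714.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12**, 389–434.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* **55**, 2183–2202.

Xu, M., Chen, M. and Lafferty, J. (2016). Faithful variable screening for high-dimensional convex regression. *The Annals of Statistics* **44**. arXiv:1411.1805.

Zhu, L., Davis, D., Drusvyatskiy, D. and Fazel, M. (2025). Iteratively reweighted kernel machines efficiently learn sparse functions. arXiv:2505.08277.

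Zhu, L., Davis, D., Drusvyatskiy, D. and Fazel, M. (2026). Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models. arXiv:2605.15082.
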